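\documentclass[twocolumn]{autart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Kernel Characterization for Infinite-Horizon Inverse Linear--Quadratic Differential Games with State- and Control-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Differential Games; Inverse Stochastic Differential Games; Feedback Nash Equilibria; Multiplicative Noise.
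\end{keyword}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of G\"unther et al.\ on $N$-player infinite-horizon linear--quadratic (LQ) games with state- and control-dependent noise. For known dynamics and mean-square stabilizing constant feedback gains, observed through exact and persistently exciting demonstrations, the theorem states that the admissible cost parameters making these gains a Nash equilibrium are those in the kernel of one explicit matrix per player. We obtain both inclusions from one identity for the cost of a unilateral deviation. If the residual of the kernel equation vanishes, no deviation is profitable. Otherwise, subtracting a small multiple of the residual from the player's gain is profitable. The argument needs neither dynamic programming nor the solvability theory of Riccati equations, and it does not differentiate the cost.
\end{abstract}

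\end{frontmatter}

\section{Introduction}\label{sec:introduction}
In a stochastic differential game, several players steer one uncertain system, each according to an individual cost function \cite{BasOls:99}. The intensity of the noise often grows with the state or the controls, as it does in human movement \cite{TodJor:02}. The inverse problem starts from observed behavior and asks for all cost functions under which this behavior is a Nash equilibrium.

For deterministic infinite-horizon linear--quadratic (LQ) games, feedback Nash equilibria are described by coupled algebraic Riccati equations \cite{Eng:00}, \cite{Bro:03}. Inga et al.\ \cite{Ing:19} turned these equations into a kernel condition on the cost parameters, and Kumar and Reddy \cite{KumRed:26} treated descriptor systems. G\"unther et al.\ \cite[Theorem~1]{Gue:26} established the kernel characterization for state- and control-dependent noise. Their theorem is the subject of this paper.

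The proof in \cite{Gue:26} passes through coupled stochastic Riccati equations. Their sufficiency is shown by a verification argument with stopping times, and their necessity by a separate argument based on dynamic programming and the Hamilton--Jacobi--Bellman (HJB) equation. Two other routes are available. Best responses can be described by quoting the existence, uniqueness, and optimality of the stabilizing solution of a single-player stochastic Riccati equation, as in \cite[Lemma~1]{Han:26b}, which moves the work into the quoted result. Alternatively, one can show that stationary points of the cost are global minima. This is done in \cite{Maz:19} for discrete-time games, and in \cite{ZhaJia:24} for one player with the present type of noise, using a gradient formula and a gradient domination inequality.

The proof given here uses less than each of these routes. It combines two known ideas. The first is the exact comparison of the costs of two gains, which goes back to Kleinman \cite{Kle:68} and underlies policy gradient analysis \cite{Faz:18}. For the present games, the corresponding matrix expansion appears in \cite[Eqs.~(26)--(29)]{Han:26a}, where it shows that policy iteration preserves stability. The second idea is to obtain necessity by varying the gain within the stabilizing set \cite{Bro:03}. Our variation is a small natural gradient step, whose descent property is familiar from the deterministic regulator \cite{Faz:18}, \cite{Bu:20}. The link to the inverse problem is that the residual of the kernel equation, read as a matrix, already gives this step. Our contributions are to:
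\begin{itemize}
\item Prove \cite[Theorem~1]{Gue:26} under its original assumptions from one identity and one test deviation, using only textbook facts on linear stochastic differential equations.
\item Deduce from the same identity that symmetric indefinite weights require just one additional linear matrix inequality per player, and that, under the original assumptions, it suffices to impose the Nash inequalities at the observed initial state.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
We adopt the setting of \cite{Gue:26}. Let $\omega$ be a scalar standard Wiener process on a filtered probability space satisfying the usual conditions, and let $\cI:=\{1,\dots,N\}$. The state $x(t)\in\RR^n$ and the controls $u_j(t)\in\RR^{m_j}$ obey
\begin{equation}\label{eq:system}
\begin{aligned}
dx&=\Big(Ax+\sum_{j\in\cI}B_ju_j\Big)dt\\
&\quad+\Big(Cx+\sum_{j\in\cI}D_ju_j\Big)d\omega,
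\end{aligned}
\end{equation}
with constant real matrices and deterministic $x(0)=x_0$. The strategies are constant gains, $u_j=-K_jx$. For $K=(K_1,\dots,K_N)$, the closed loop is
\begin{equation}\label{eq:closed_loop}
dx=A_Kx\,dt+C_Kx\,d\omega,
\end{equation}
where $A_K:=A-\sum_jB_jK_j$ and $C_K:=C-\sum_jD_jK_j$. Let $\cK$ be the set of all $K$ for which \eqref{eq:closed_loop} is mean-square stable, i.e., $\EE\|x(t)\|^2\to0$ as $t\to\infty$ for every $x_0$.

\begin{assumption}\label{ass:stable}
The set $\cK$ is non-empty, and only gains $K\in\cK$ are considered.
\end{assumption}

Player $i$ has the running cost $x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j$ with symmetric weights. The total cost under $K$ is therefore
\begin{equation}\label{eq:cost}
\begin{aligned}
J_i(x_0,K)&=\EE\int_0^\infty x^\top W_i(K)\,x\,dt,\\
W_i(K)&:=Q_i+\sum_{j\in\cI}K_j^\top R_{ij}K_j.
\end{aligned}
\end{equation}
With $\vect$ stacking the columns of a matrix, the parameter vector of player $i$ is
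\begin{equation*}
\theta_i:=\big[\vect(Q_i)^\top\ \vect(R_{i1})^\top\cdots\vect(R_{iN})^\top\big]^\top.
\end{equation*}

\begin{assumption}\label{ass:admissible}
Each $\theta_i$ belongs to the admissible set
\begin{equation*}
\cA_i:=\{\theta_i\mid Q_i\succ0,\ R_{ii}\succ0,\ R_{ij}\succeq0\ \forall j\neq i\}.
\end{equation*}
\end{assumption}

\begin{definition}\label{def:nash}
A tuple $K^\star\in\cK$ is a (stabilizing linear feedback) Nash equilibrium if
\begin{equation}\label{eq:nash}
J_i(x_0,K^\star)\le J_i(x_0,K)
\end{equation}
for all $x_0\in\RR^n$, all $i\in\cI$, and all $K\in\cK$ with $K_j=K_j^\star$ for $j\neq i$.
\end{definition}

\begin{definition}\label{def:solution_set}
The solution set $\Theta$ associated with $K^\star$ consists of all $(\theta_1,\dots,\theta_N)\in\prod_i\cA_i$ for which $K^\star$ is a Nash equilibrium.
\end{definition}

The data are $N_d$ independent demonstrations $x^{(d)}$, $u_i^{(d)}$ on a finite interval $[0,T]$.

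\begin{assumption}\label{ass:data}
There are parameters $\theta^\star$ and a Nash equilibrium $K^\star$ of the corresponding game such that each $x^{(d)}$ solves \eqref{eq:closed_loop} with $K=K^\star$, and $u_i^{(d)}=-K_i^\star x^{(d)}$ on $[0,T]$ for all $i\in\cI$, almost surely.
\end{assumption}

Define the data matrices
\begin{equation*}
\begin{aligned}
\overline X&:=\frac1{N_d}\sum_{d=1}^{N_d}\int_0^Tx^{(d)}(x^{(d)})^\top dt,\\
\overline U_i&:=\frac1{N_d}\sum_{d=1}^{N_d}\int_0^Tu_i^{(d)}(x^{(d)})^\top dt.
\end{aligned}
\end{equation*}

\begin{assumption}\label{ass:excitation}
The data are persistently exciting: $\overline X\succeq\alpha I_n$ almost surely for some $\alpha>0$.
\end{assumption}

\begin{problem}\label{prob:inverse}
Under Assumptions~\ref{ass:stable}--\ref{ass:excitation}, compute $\Theta$ from the system matrices and the demonstrations.
\end{problem}

\section{Inverse Stochastic Differential Games}\label{sec:inverse}
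We solve Problem~\ref{prob:inverse} in four steps. We recover $K^\star$ from the data, compute the cost of a unilateral deviation, identify a coefficient of this cost with the residual of the kernel equation, and read off the solution set.

Three facts from stochastic calculus are used without proof \cite{Arn:74}. Equation \eqref{eq:closed_loop} has a continuous strong solution, unique pathwise and in law, whose moments of each order are bounded on bounded time intervals. It\^o's product rule holds. The It\^o integral of a square-integrable, continuous, adapted process has mean zero.

\subsection{Recovery of Equilibrium Strategies}
As in \cite{Gue:26}, Assumption~\ref{ass:data} gives $\overline U_i=-K_i^\star\overline X$, and Assumption~\ref{ass:excitation} then gives
\begin{equation}\label{eq:recovery}
K_i^\star=-\overline U_i\,\overline X^{-1},\quad i\in\cI,
\end{equation}
almost surely. From now on, $K^\star\in\cK$ is fixed.

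\subsection{Cost of a Unilateral Deviation}
Define a linear operator on $\RR^{n\times n}$ by
\begin{equation*}
\cL_K(Y):=A_K^\top Y+YA_K+C_K^\top YC_K.
\end{equation*}
The next lemma is classical, see \cite[Chapter~1]{Dam:04}. We include its proof to keep the argument self-contained.

\begin{lemma}\label{lem:moments}
The set $\cK$ is open. For $K\in\cK$, the operator $\cL_K$ is invertible, and the solution of \eqref{eq:closed_loop} satisfies $\EE\int_0^\infty\|x\|^2dt<\infty$ and, for all $Y\in\RR^{n\times n}$,
\begin{equation}\label{eq:null}
0=x_0^\top Yx_0+\EE\int_0^\infty x^\top\cL_K(Y)\,x\,dt.
\end{equation}
\end{lemma}
\begin{pf}
For any $K$, let $x$ and $y$ solve \eqref{eq:closed_loop} from $x_0$ and $y_0$ with the same $\omega$, and set $\varphi_t(Y):=\EE[x(t)^\top Yy(t)]$. In It\^o's product rule for $x^\top Yy$, the stochastic integral has mean zero because fourth moments are locally bounded. Hence
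\begin{equation}\label{eq:ode}
\dot\varphi_t(Y)=\varphi_t(\cL_K(Y)),
\end{equation}
and this linear differential equation for the functional $\varphi_t$ gives $\varphi_t(Y)=x_0^\top e^{t\cL_K}(Y)\,y_0$.

If $K\in\cK$, then $\varphi_t(Y)\to0$ for all $x_0,y_0,Y$ by the Cauchy--Schwarz inequality. Thus $e^{t\cL_K}\to0$, so $\cL_K$ is Hurwitz and in particular invertible. Conversely, if $\cL_K$ is Hurwitz, taking $y=x$ and $Y=I_n$ shows that $\EE\|x(t)\|^2$ decays exponentially. Therefore $\cK=\{K\mid\cL_K\text{ is Hurwitz}\}$, which is open by continuity of eigenvalues. The exponential decay gives the integrability, and integrating \eqref{eq:ode} over $[0,\infty)$ with $y=x$ gives \eqref{eq:null}.\qed
\end{pf}

Given any symmetric weights of player $i$, define
\begin{equation}\label{eq:PGH}
\begin{aligned}
P_i&:=-\cL_{K^\star}^{-1}\big(W_i(K^\star)\big),\\
G_i&:=R_{ii}K_i^\star-B_i^\top P_i-D_i^\top P_iC_{K^\star},\\
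H_i&:=R_{ii}+D_i^\top P_iD_i.
\end{aligned}
\end{equation}
All three matrices are linear in $\theta_i$. Since $\cL_{K^\star}$ commutes with transposition, $P_i$ and $H_i$ are symmetric.

\begin{lemma}\label{lem:deviation}
Let $K\in\cK$ arise from $K^\star$ by replacing $K_i^\star$ with $K_i^\star+\Delta$, and let $x$ be the state under $K$. Then $J_i(x_0,K^\star)=x_0^\top P_ix_0$ and
\begin{equation}\label{eq:deviation}
\begin{aligned}
&J_i(x_0,K)-J_i(x_0,K^\star)\\
&\qquad=\EE\int_0^\infty(\Delta x)^\top\big(2G_ix+H_i\Delta x\big)\,dt.
\end{aligned}
\end{equation}
\end{lemma}
\begin{pf}
Adding \eqref{eq:null} with $Y=P_i$ to \eqref{eq:cost} gives
\begin{equation*}
\begin{aligned}
J_i(x_0,K)&=x_0^\top P_ix_0\\
&\quad+\EE\int_0^\infty x^\top\big(W_i(K)+\cL_K(P_i)\big)x\,dt.
\end{aligned}
\end{equation*}
For $\Delta=0$, the matrix in parentheses vanishes by the definition of $P_i$, which proves the first claim. For general $\Delta$, insert $K_i=K_i^\star+\Delta$, $A_K=A_{K^\star}-B_i\Delta$, and $C_K=C_{K^\star}-D_i\Delta$. Only the terms containing $\Delta$ remain:
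\begin{equation*}
W_i(K)+\cL_K(P_i)=\Delta^\top G_i+G_i^\top\Delta+\Delta^\top H_i\Delta.
\end{equation*}
This proves \eqref{eq:deviation}.\qed
\end{pf}

\subsection{Kernel Representation}
By the rule $\vect(XYZ)=(Z^\top\otimes X)\vect(Y)$, the operator $\cL_{K^\star}$ is represented by the invertible matrix
\begin{equation*}
L:=A_{K^\star}^\top\otimes I_n+I_n\otimes A_{K^\star}^\top+C_{K^\star}^\top\otimes C_{K^\star}^\top.
\end{equation*}
The matrix introduced in \cite[Lemma~3]{Gue:26} is
\begin{equation}\label{eq:M}
M_i:=\big[\,S_i\quad M_{i1}\ \cdots\ M_{iN}\,\big],
\end{equation}
with the blocks
\begin{equation*}
\begin{aligned}
S_i&:=\big(I_n\otimes B_i^\top+C_{K^\star}^\top\otimes D_i^\top\big)L^{-1},\\
M_{ij}&:=S_i\big(K_j^{\star\top}\otimes K_j^{\star\top}\big),\quad j\neq i,\\
M_{ii}&:=S_i\big(K_i^{\star\top}\otimes K_i^{\star\top}\big)+K_i^{\star\top}\otimes I_{m_i}.
\end{aligned}
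\end{equation*}
(In \cite{Gue:26}, the factor $C_{K^\star}^\top$ in $S_i$ is written out as $C^\top-\sum_kK_k^{\star\top}D_k^\top$.) The same rule, together with $L^{-1}\vect(W_i(K^\star))=-\vect(P_i)$, yields
\begin{equation}\label{eq:residual}
\begin{aligned}
M_i\theta_i&=S_i\vect\big(W_i(K^\star)\big)+\vect(R_{ii}K_i^\star)\\
&=\vect(G_i).
\end{aligned}
\end{equation}
Thus the residual of the kernel equation is the coefficient $G_i$ in \eqref{eq:deviation}. It has the dimensions of a gain of player $i$, so it can serve as a deviation.

\subsection{Solution Sets}
We can now prove the main result.

\begin{theorem}[\cite{Gue:26}, Theorem~1]\label{thm:main}
For the game \eqref{eq:system}, \eqref{eq:cost} under Assumptions~\ref{ass:stable}--\ref{ass:excitation},
\begin{equation}\label{eq:main}
\Theta=\prod_{i\in\cI}\big(\ker(M_i)\cap\cA_i\big),
\end{equation}
where the matrices $M_i$ are almost surely determined by the system matrices and the demonstrations through \eqref{eq:recovery} and \eqref{eq:M}.
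\end{theorem}
\begin{pf}
The inequalities \eqref{eq:nash} of player $i$ involve no parameters other than $\theta_i$. By \eqref{eq:residual}, it therefore suffices to show, for $\theta_i\in\cA_i$, that they hold if and only if $G_i=0$.

(Sufficiency) Costs are nonnegative, so $P_i\succeq0$ by Lemma~\ref{lem:deviation}, and hence $H_i\succeq0$. If $G_i=0$, the integrand in \eqref{eq:deviation} is nonnegative for every deviation, and \eqref{eq:nash} follows.

(Necessity) Take $\Delta=-\varepsilon G_i$, with $\varepsilon>0$ so small that $\varepsilon H_i\preceq I_{m_i}$ and that the resulting $K$ lies in the open set $\cK$. Then \eqref{eq:nash} and \eqref{eq:deviation} give
\begin{equation}\label{eq:descent}
\begin{aligned}
0&\le J_i(x_0,K)-J_i(x_0,K^\star)\\
&\le-\varepsilon\,\EE\int_0^\infty\|G_ix\|^2dt.
\end{aligned}
\end{equation}
Since the paths are continuous, almost surely $G_ix(t)=0$ for all $t\ge0$. In particular, $G_ix_0=0$. As $x_0$ is arbitrary, $G_i=0$.\qed
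\end{pf}

The set $\Theta$ is non-empty because it contains $\theta^\star$. Each of its elements has $K^\star$ as an equilibrium, and by pathwise uniqueness this equilibrium reproduces the demonstrations from the same initial state and noise. This is the trajectory matching required in \cite[Problem~1]{Gue:26}.

\begin{remark}\label{rem:comparison}
The verification argument and the HJB argument of \cite{Gue:26} are both replaced by \eqref{eq:deviation}. All comparisons stay within the constant gains of Definition~\ref{def:nash}, so we never need to know that a best constant gain is optimal among general controls. In contrast to \cite[Lemma~1]{Han:26b}, no best response has to be shown to exist or to be unique. In contrast to \cite{ZhaJia:24}, there is no derivative of the cost, dual Lyapunov equation, or random initial state. In contrast to the policy improvement step $\Delta=-H_i^{-1}G_i$ of \cite{Han:26a}, the small step $-\varepsilon G_i$ needs neither the inverse of $H_i$ nor a Lyapunov argument for its stability.
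\end{remark}

\begin{remark}\label{rem:riccati}
The Riccati conditions of \cite[Lemma~2]{Gue:26} for $K^\star\in\cK$ follow from the proof. Indeed, $G_i=0$ reads
\begin{equation*}
H_iK_i^\star=B_i^\top P_i+D_i^\top P_i\Big(C-\sum_{k\neq i}D_kK_k^\star\Big),
\end{equation*}
and together with $\cL_{K^\star}(P_i)+W_i(K^\star)=0$ these are the coupled equations stated there. For admissible weights, $x_0^\top P_ix_0=J_i(x_0,K^\star)>0$ whenever $x_0\neq0$, so $P_i\succ0$ and $H_i\succ0$.
\end{remark}

The definiteness of the weights entered the proof only through $H_i\succeq0$. This leads to the following extension. Related Riccati conditions for closed-loop optimality with one or two players are given in \cite{SunYon:16}, \cite{LiShiYon:20}.

\begin{corollary}\label{cor:indefinite}
For arbitrary symmetric weights, $K^\star\in\cK$ is a Nash equilibrium in the sense of Definition~\ref{def:nash} if and only if $M_i\theta_i=0$ and $H_i\succeq0$ for all $i\in\cI$.
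\end{corollary}
\begin{pf}
In view of the proof of Theorem~\ref{thm:main}, only the necessity of $H_i\succeq0$ remains, and we may use $G_i=0$. Suppose that $v^\top H_iv<0$. Choose $x_0\neq0$ and $\Delta=\varepsilon vx_0^\top$, with $\varepsilon>0$ so small that $K\in\cK$. The integrand in \eqref{eq:deviation} is then $\varepsilon^2(v^\top H_iv)(x_0^\top x)^2$. It is continuous, nonpositive, and negative at $t=0$, which contradicts \eqref{eq:nash}.\qed
\end{pf}

The necessity argument also shows that the players need only be assumed to act optimally from the initial state that was observed.

\begin{corollary}\label{cor:single}
Let Assumptions~\ref{ass:stable}--\ref{ass:excitation} hold, and let all demonstrations start from the same state $x_0$. Then $\Theta$ is unchanged if \eqref{eq:nash} is required only for this $x_0$.
\end{corollary}
\begin{pf}
Let admissible parameters satisfy \eqref{eq:nash} at $x_0$. Then \eqref{eq:descent} still holds for this $x_0$, so $G_ix\equiv0$ almost surely along the deviated trajectory $x$. Hence $\Delta x\equiv0$, and $x$ also solves \eqref{eq:closed_loop} with $K^\star$. Each demonstration therefore has the law of $x$ on $[0,T]$, which gives $G_i\overline X=0$ almost surely. By Assumption~\ref{ass:excitation}, $G_i=0$ for every $i$, so the parameters lie in $\Theta$ by \eqref{eq:residual} and Theorem~\ref{thm:main}. The reverse inclusion is immediate.\qed
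\end{pf}

\section{Numerical Example}
We illustrate the test deviation on the scalar two-player game of \cite[Section~4]{Gue:26}, in which $A=B_1=B_2=1$, $C=0.2$, $D_1=0.3$, $D_2=0.2$, and $K^\star\approx(1.3515,\,1.2080)$. Here $L\approx-2.919$ and
\begin{equation*}
G_1=M_1\theta_1\approx-0.297\,Q_1+0.810\,R_{11}-0.433\,R_{12}.
\end{equation*}
Up to rounding, this vanishes at the true parameters $(Q_1,R_{11},R_{12})=(2,1,0.5)$.

The admissible candidate $(1,1,0.5)$ instead gives $P_1\approx1.218$, $G_1\approx0.297$, and $H_1\approx1.110$. With $\varepsilon=1/2$, player~1 moves to $K_1\approx1.203$. The closed loop remains mean-square stable, since $2A_K+C_K^2\approx-2.660<0$, and the cost falls from about $1.218\,x_0^2$ to about $1.194\,x_0^2$. This agrees with \eqref{eq:deviation}, whose right-hand side is
\begin{equation*}
\frac{(H_1/4-1)\,G_1^2}{-(2A_K+C_K^2)}\,x_0^2\approx-0.024\,x_0^2.
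\end{equation*}

\section{Conclusion}
We proved the kernel characterization of \cite{Gue:26} under its original assumptions from a single cost identity. For admissible parameters in the kernel, the extra cost of a stabilizing deviation is the expected integral of a nonnegative quadratic form. For parameters outside the kernel, the residual supplies a profitable deviation. The same identity covers symmetric indefinite weights, with one additional linear matrix inequality per player.

\end{document}
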